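# Learning Shallow Decision Trees for Data of Bounded Rank-Width: The Additive Error Exponent Is 2/3 under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of finding a decision tree of minimum height for Boolean data whose incidence graph has bounded rank-width. Let $d$ be the optimal height. For every fixed rank-width, we find a tree of height $d+O(d^{2/3}\log^3 d)$ in polynomial time. Under the Exponential Time Hypothesis (ETH), the exponent $2/3$ cannot be lowered, even for rank-width two. We also determine the cost of smaller errors. For $0\le\alpha<2/3$, additive error $d^\alpha$ is achievable in time $2^{O(d^{1-\alpha}\log^3 d)}$ times a polynomial, and under the ETH the exponent $1-\alpha$ is optimal.

**Keywords and phrases** decision trees, rank-width, additive approximation, Exponential Time Hypothesis, necklace splitting

## 1 Introduction

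The height of a decision tree (DT) is the number of tests that it needs in the worst case to classify an example. It is the natural measure when each test takes time or money. For a *classification instance* (CI), that is, a set of positive and negative examples over Boolean features, this gives the following problem.

> Minimum Decision Tree Height: given a CI $E$, find a DT for $E$ of the least possible height $h(E)$.

Minimizing the number of nodes is fixed-parameter tractable when parameterized by the NLC-width or rank-width of the incidence graph. This is the subject of the manuscript [2] and of the paper by Dabrowski, Eiben, Ordyniak, Paesani and Szeider [6]. The manuscript asks whether the result extends to height. We determine how much of the optimal height must be given up to retain an efficient algorithm.

▶ **Theorem 1.** *Fix $k\ge2$. Consider CIs $E$ of rank-width at most $k$, with $n$ examples and features in total, and let $d=h(E)\ge 2$.*

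*(a) A DT of height $d+O(d^{2/3}\log^3d)$ can be found in polynomial time.*

*(b) For $0\le\alpha<2/3$, a DT of height at most $d+d^\alpha$ can be found in time $2^{O(d^{1-\alpha}\log^3d)}n^{O(1)}$.*

*(c) Assume the ETH. For $0\le\alpha<2/3$ and $\delta>0$, no algorithm finds a DT of height $d+O(d^\alpha)$ in time $2^{O(d^{1-\alpha-\delta})}n^{O(1)}$.*

*The hidden constants and the degrees of the polynomials may depend on $k$.*

Under the ETH, the complexity therefore jumps at $\alpha=2/3$. As $\alpha$ rises towards this value, the necessary superpolynomial factor falls only to about $2^{d^{1/3}}$. For every larger $\alpha$ it disappears. The algorithms also cover bounded NLC-width and bounded renamable treewidth, the parameters of [2], since both imply bounded rank-width.

The exponent arises where two methods meet. In polynomial time, and up to powers of $\log d$, dynamic programming achieves error $d/\log n$ (Section 4), while a scheduling algorithm achieves error $\sqrt{d\log n}$ when $\log n\le d$ (Section 5). The two coincide at $\log n=d^{1/3}$. The hard instances of Section 3 approach exactly this size.

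Without a width restriction, minimum height is already hard to approximate within a logarithmic factor when every example must be identified [13]; see [4] for algorithms in that setting. Ordyniak and Szeider [14] study the problem with the height as a parameter. Our dynamic programming records adapt the DT templates of [2, 6]. Grouping tests into time windows also underlies the quasi-polynomial approximation scheme for searching in weighted trees [7]. Querying until a hypothesis fails is familiar from exact learning [10], and self-composition is a standard way to amplify hardness for DTs [9]. Our rounding step uses the necklace splitting algorithm of Alon and Graur [1].

## 2 Preliminaries

Logarithms are binary, $[M]=\{1,\dots,M\}$, and $t^+=\max(t,0)$.

### 2.1 Complexity Assumptions

The ETH states that for some $c>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{cN})$. We use the following standard consequence of the sparsification lemma [12], the PCP theorem with quasi-linear length [8], and linear-size occurrence reduction [15].

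▶ **Proposition 2.** *There are constants $c_0,\gamma>0$ with the following property. Consider 3-CNF formulas with $N$ variables and three distinct literals per clause, in which each variable occurs in at most $c_0$ clauses. It is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies more than $\gamma N$ clauses. Under the ETH, this cannot be done in time $2^{O(N^{1-\eta})}$ for any $\eta>0$.*

### 2.2 Classification Instances and Decision Trees

A CI over a set $F$ of *features* is a set $E\subseteq\{0,1\}^F$ of *examples*, each labelled positive or negative. A DT is a rooted binary tree whose inner nodes, the *tests*, carry features and whose leaves carry labels. Every vector in $\{0,1\}^F$ follows a path from the root, branching on its value at each tested feature. The tree is a DT *for* $R\subseteq E$ if every example in $R$ reaches a leaf with its own label.

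The *height* of a DT is the largest number of tests on a root-to-leaf path. We write $h(R)$ for the least height of a DT for $R$. This function is monotone in $R$, and $h(\emptyset)=0$. For $z\in\{0,1\}^F$ and $Z\subseteq F$, let $E[z,Z]$ be the set of examples that agree with $z$ on $Z$.

We often describe a DT as a strategy that queries features of an unknown example. A strategy stops if no example is consistent with the answers.

### 2.3 Rank-width

The *incidence graph* of $E$ has vertex set $V=E\cup F$ and an edge $ef$ whenever $e(f)=1$. Let $n=|V|$. The *cut-rank* $\operatorname{rk}(X)$ of $X\subseteq V$ is the rank over $\mathrm{GF}(2)$ of the adjacency matrix between $X$ and $V\setminus X$. It is the sum of the ranks of the two data matrices
$$(E\cap X)\times(F\setminus X)\qquad\text{and}\qquad(E\setminus X)\times(F\cap X).\tag{1}$$
Cut-rank is invariant under complementation and subadditive under unions.

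A *decomposition* is a rooted binary tree with leaf set $V$. Its *width* is the maximum of $\operatorname{rk}(V_x)$, where $V_x$ is the set of leaves below the node $x$. The *rank-width* of $E$ is the least width of a decomposition. For fixed rank-width, an optimal decomposition can be found in cubic time [11].

A *region* of a rooted binary tree is a non-empty set of the form $V_x$ or $V_x\setminus V_y$, with $y$ below $x$. In a decomposition, regions have cut-rank at most twice the width. We need three auxiliary lemmas, the first of which is standard.

▶ **Lemma 3.** *Let $X$ be a region, $S\subseteq X$ and $b\ge1$. In polynomial time, $X$ can be partitioned into at most $4|S|/b+6$ regions, each containing at most $b$ elements of $S$.*

**Proof.** Assume $|X|\ge2$ and write $X=V_x\setminus V_y$, ignoring $y$ if it is absent. Traverse the subtree of $x$ bottom-up. Mark a node whenever more than $b$ elements of $S$ lie below it but below no previously marked node. This marks at most $|S|/b$ nodes. Also mark $x$ and $y$, and close the marked set under lowest common ancestors. It now has at most $2|S|/b+3$ nodes.

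For every marked $u\ne y$ and every child $u'$ of $u$, take the leaves below $u'$ that lie below no marked node of the subtree of $u'$. That subtree has at most one highest marked node, so this set is empty or a region. It contains at most $b$ elements of $S$, since otherwise $u'$ would have been marked. The non-empty sets partition $X$. ◀

To *halve* $X$ with respect to $S$, where $|S|\ge2$, is to apply the lemma with $b=|S|/2$. This gives at most 14 regions. Starting from $V$, recursively halve each region with respect to all its elements, and make the resulting hierarchy binary. This turns a decomposition of width $k$ into one of width $O(k)$ and depth $O(\log n)$; a sharper statement is in [5].

▶ **Lemma 4.** *Let $X_1,\dots,X_r$ partition $V$. There is a set $P$ of at most $\sum_i\operatorname{rk}(X_i)$ features such that the values of any example $e$ on $P$ determine a vector $z\in\{0,1\}^F$ with the following properties.*

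*(1) If $e(f)\ne z(f)$, then $e$ and $f$ lie in the same part.*

*(2) On $F\cap X_i$, the vector $z$ is a linear combination of examples outside $X_i$.*

**Proof.** Let $P_i$ be a column basis of the matrix $(E\setminus X_i)\times(F\cap X_i)$, and let $P=\bigcup_iP_i$. Exactly one vector in the row space of this matrix agrees with $e$ on $P_i$. Define $z$ on $F\cap X_i$ to be this vector. If $e\notin X_i$, it is the row of $e$. ◀

We call querying $P$ *probing* the partition, and we call $z$ the resulting *prediction*.

▶ **Lemma 5.** *For $X\subseteq V$ and $z\in\{0,1\}^F$, there is a set $\partial_zX$ of at most $2^{\operatorname{rk}(X)+1}$ features with the following property. An example that agrees with $z$ on $\partial_zX$ can differ from $z$ only at features on its own side of the cut $(X,V\setminus X)$.*

**Proof.** For every distinct row of the matrices (1) that differs from the corresponding restriction of $z$, choose one feature at which it differs. ◀

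Both constructions take polynomial time.

## 3 A Lower Bound for Rank-width Two

In this section we prove Theorem 1(c). We first encode a formula as a CI in which tests compete for early positions. We then compose this CI with itself.

### 3.1 Encoding a Formula

Let $\varphi$ be a formula as in Proposition 2, with clauses numbered $1,\dots,m$. Let $L\ge4$ be an integer and put $H=N+3mL$.

A *cell* with *base* $S\subseteq F$ and *length* $q$ consists of $q+1$ examples. One is negative and has value 1 exactly on $S$. The other $q$ are positive. Each of them has value 1 exactly on $S$ and on one new *private* feature, which is 0 on all other examples.

The CI $E_\varphi$ has a feature for each literal. For each clause $i$ and each literal $\ell$ in it, there are $L$ further features, called *jobs* of $i$ and of $\ell$. The examples form the following cells.

| Cell | Base | Length |
|---|---|---|
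| cell of a variable $v$ | $\{v,\neg v\}$ | $3mL$ |
| early cell of a job $j$ of $i$ and $\ell$ | $\{j,\ell\}$ | $(3m-3i+1)L$ |
| late cell of a job $j$ of $i$ | $\{j\}$ | $(3m-3i)L+1$ |

A tree *identifies* $E_\varphi$ if distinct examples reach distinct leaves.

▶ **Lemma 6.** *If $\varphi$ is satisfiable, then $E_\varphi$ has an identifying DT of height at most $H+1$.*

**Proof.** Fix a satisfying assignment. Query its $N$ true literals. Then, for $i=1,\dots,m$, query the $3L$ jobs of clause $i$, ending with the $L$ jobs of a true literal. Every example answers 1 somewhere in this sequence. At the first such answer, determine its cell as follows.

- At a literal $\ell$, query $\neg\ell$ and then the jobs of $\ell$ in order of their clauses. The variable cell is recognized after at most $N+1$ tests. An early cell of clause $i$ is recognized after at most $N+1+iL\le N+1+(3i-1)L$ tests.
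- At one of the first $2L$ jobs of clause $i$, query its literal. The cell is known after at most $N+1+(3i-1)L$ tests, and its length is at most $(3m-3i+1)L$.
- At one of the last $L$ jobs of clause $i$, the literal has already answered 0. The example is in the late cell, and at most $N+3iL$ tests have been made.

Finally, query the private features of the cell. In every case the total is at most $H+1$. ◀

An *extended tree* may also use *equality tests*, which have value 1 on exactly one example. We regard private features as equality tests.

▶ **Lemma 7.** *Suppose that every assignment falsifies more than $c_0L$ clauses. Let $T$ be a DT for $E_\varphi$ or an extended tree that identifies $E_\varphi$. Then $T$ has height at least $H+L-1$.*

**Proof.** Let $D$ be the height of $T$. Its *spine* is the path on which all answers are 0. A test *touches* a cell if it has value 1 on some example of the cell.

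We claim that a cell of length $q$ is touched by one of the first $D-q+1$ spine tests. Follow the path that answers literals and jobs according to the base of the cell and answers all equality tests with 0. Every example of the cell whose equality test is absent from this path reaches its leaf. Under either assumption on $T$, the path therefore contains equality tests for at least $q$ examples of the cell. Its first test touching the cell has position at most $D-q+1$. Up to that test the path follows the spine, which proves the claim.

We say that a variable *owns* its two literals and the equality tests for its cell. A job owns itself and the equality tests for its two cells. A variable cell or late cell is touched only by tests with the corresponding owner. So each of the $H$ variables and jobs owns a spine test.

Suppose that $D\le H+L-2$. Then fewer than $L$ variables have both literals on the spine. Choose an assignment that makes a spine literal true for every variable that has one. If every clause had a literal on the spine, this assignment would falsify at most $c_0L$ clauses. Hence some clause $i$ has no literal on the spine.

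Consider the variable cells, the late cells of clauses before $i$, and the early cells of clause $i$. No spine test touches two of these $N+3iL$ cells, and all have length at least $(3m-3i+1)L$. The claim gives
$$N+3iL\le D-(3m-3i+1)L+1.$$
Thus $D\ge H+L-1$, a contradiction. ◀

The incidence graph of $E_\varphi$ arises from a forest on the literals and jobs by replacing edges with parallel paths of length two and attaching trees. It has treewidth at most two. Taking $L=4$, we see that exact height minimization is NP-hard on such instances. In particular, the XP-algorithm for height mentioned without proof in the conclusion of [2] cannot exist unless P = NP.

### 3.2 Composition

Let $E_1=E_\varphi$. We obtain $E_{r+1}$ by replacing each example $e$ of $E_\varphi$ with a *copy* of $E_r$. The examples of this copy keep their labels from $E_r$ and take the values of $e$ on the features of $E_\varphi$. Each copy has its own set of features, which are 0 outside it.

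▶ **Lemma 8.** *The CI $E_r$ has rank-width at most two. If $\varphi$ is satisfiable, then $h(E_r)\le r(H+1)$. If every assignment falsifies more than $c_0L$ clauses, then $h(E_r)\ge r(H+L-2)$.*

**Proof.** For the upper bound, use Lemma 6 to identify the copy, and recurse.

For the lower bound, the case $r=1$ follows from Lemma 7. Let $T$ be a DT for $E_{r+1}$ of height $D$. Working top-down, replace every test of a feature of the copy at $e$ by the equality test for $e$, and replace its 1-subtree by a new leaf.

If an example of $E_\varphi$ now reaches an old node, then its entire copy reached that node in $T$. The subtree of $T$ at that node has height at least $h(E_r)\ge1$. So the node is a test of depth at most $D-h(E_r)$. Consequently, each example of $E_\varphi$ ends at its own new leaf, at depth at most $D-h(E_r)+1$. After truncating the tree at this depth, Lemma 7 gives $D\ge h(E_r)+H+L-2$.

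For the rank-width, note that all examples of a copy have the same neighbours outside it, while its features have none. We assemble each copy from its subcopies by binary unions, treating single examples as the innermost subcopies. At each step we count the distinct non-empty neighbourhoods that the vertices of the current set have outside it.

1. Add to each subcopy its private feature, if it has one, and unite the subcopies of each cell. There is at most one such neighbourhood.
2. Unite the two cells of a job, add the job, and unite the resulting sets over all jobs of a literal. There are at most two, from the early and the late cells.
3. Add the literal, and unite the sets of opposite literals. There are at most two, from the examples and the literals.
4. Add the variable cell, and unite over all variables. There is at most one.

Every set constructed thus has cut-rank at most two. ◀

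**Proof of Theorem 1(c).** We may assume $\delta<1-\alpha$. Since $\alpha<2/3$, we can choose $\beta$ slightly above $\alpha/(1-\alpha)$ such that
$$\beta<2,\qquad \alpha(1+\beta)<\beta,\qquad(1+\beta)(1-\alpha-\delta)<1.$$
Given $\varphi$, put $r=L=\lceil N^{\beta/2}\rceil$. For large $N$ we have $L\ge4$ and $c_0L\le\gamma N$. The CI $E_r$ can be constructed in time $N^{O(r)}=2^{O(N^{\beta/2}\log N)}$.

If $\varphi$ is satisfiable, then $d=h(E_r)=O(N^{1+\beta})$, so $d^\alpha=o(N^\beta)$. The two bounds of Lemma 8 differ by $r(L-3)=\Theta(N^\beta)$. The supposed algorithm therefore returns a DT of height less than $r(H+L-2)$, and it does so in time $2^{O(N^{1-\eta})}$ for some $\eta>0$.

If every assignment falsifies more than $\gamma N$ clauses, no such DT exists. Running the algorithm with a time limit and checking its output contradicts Proposition 2. ◀

## 4 An Approximation Scheme

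From now on $k$ is fixed, and all hidden constants may depend on it. We fix a decomposition $B$ of width $O(1)$ and depth $H_B=O(\log n)$.

▶ **Theorem 9.** *Given an integer $d\ge2$ and $\varepsilon\in[1/d,1]$, one can in time $2^{O(\varepsilon^{-1}\log^3d)}n^{O(1)}$ either find a DT for $E$ of height at most $(1+\varepsilon)d$ or conclude that $h(E)>d$.*

### 4.1 Main Ideas

An inner node $p$ of $B$ with children $x,y$ has three *sides*: $V_x$, $V_y$ and $V\setminus V_p$. A test of a DT is *mixed at $p$* if examples from at least two sides reach it. To control the height, a record must say which side supplies the feature of each mixed test. In general there are exponentially many possibilities in $d$.

Call a DT *$a$-alternating* if, for every inner node $p$ and every path from the root, the side of the tested feature changes at most $a$ times among the tests mixed at $p$. For such trees it suffices to record the positions of the changes. We show that some nearly optimal tree alternates little, and then give a dynamic programming algorithm for trees of this kind.

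### 4.2 Trees with Few Alternations

▶ **Lemma 10.** *If $h(E)\le d$, then $E$ has an $a$-alternating DT of height at most $(1+\varepsilon)d$, where $a=O(\varepsilon^{-1}\log d\cdot\log(d\log n))$.*

**Proof.** We simulate a DT $T$ of height at most $d$. A pointer moves along the path of the unknown example $e$ in $T$, and the simulation stops as soon as it reaches a leaf. Queries are made in *batches*. All features of a batch are queried, in the left-to-right order of the leaves of $B$.

Let $c$ bound the cost of probing a partition into at most 15 parts, each a region or the complement of one. Put $\mu=2dH_B+1$ and $W=\lceil c\varepsilon^{-1}\log\mu\rceil$, taking $c\ge1$. The simulation repeats a *phase* with two steps.

*Step 1.* Perform the next $W$ tests of $T$, each as its own batch.

*Step 2.* Let $U$ be the set of inner nodes $p$ of $B$ such that $V_p$ contains a feature queried so far. The nodes of $U$ and their children form a binary tree. The sets $V_x$ at its leaves partition $V$, and we call them *atoms*.

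We locate the atom of $e$ by maintaining a region $X\ni e$ of this tree, initially $V$. While $X$ contains at least two atoms, halve it with respect to its atoms. Probe the partition formed by the resulting regions and $V\setminus X$, obtaining a prediction $z$.

Then start a *run*. Suppose the pointer has passed $t$ tests in this run. The next batch consists of the next $1+\lfloor\varepsilon t\rfloor$ tests on the path that $z$ follows from the pointer, or all remaining ones if there are fewer.

- If every answer agrees with $z$, move the pointer past these tests and continue the run.
- Otherwise, move it past the first of these tests on that path whose feature $f$ satisfies $e(f)\ne z(f)$, and end the run. By Lemma 4, the part containing $f$ also contains $e$. It becomes the new $X$.

*Height.* We show by induction over the phases that the number of queries is at most $1+\varepsilon$ times the depth of the pointer. In particular, at most $2d$ queries precede Step 2, so there are at most $\mu$ atoms and at most $\log\mu$ probes and runs. The probes cost at most $\varepsilon W$, which we charge to Step 1. In a run, only the last batch can contain queries that do not advance the pointer. There are at most $\varepsilon t$ of them, which we charge to the $t$ earlier tests of that run. This completes the induction.

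*Alternation.* A run has $O(\varepsilon^{-1}\log d)$ batches, so a phase has $O(\varepsilon^{-1}\log d\log\mu)$ batches. Fix an inner node $p$ of $B$. Until a feature of $V_p$ is first queried, the side does not change. In the phase after that query we have $p\in U$, so every atom lies within one side of $p$. At the end of that phase, all examples consistent with the answers lie in one atom, and no later test is mixed at $p$.

Thus all changes occur within two phases. Because batches are sorted, each contributes at most four changes. ◀

### 4.3 Records

Fix a height bound $D$. Consider a partition of $V$ into two or three *sides* of bounded cut-rank, possibly empty. The *class* of an example consists of its side and its restriction to the features outside that side. There are $O(1)$ classes.

A *frame* for this partition is an unordered rooted tree of height at most $D$ with the following data.

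- Each node $v$ has a set $C_v$ of classes. The root has all classes, and the set of a child is contained in that of its parent. A node is *mixed* if it has classes from at least two sides.
- Every mixed leaf has a label, positive or negative.
- Every inner node $v$ is mixed and is *marked* with a side. The classes in $C_v$ from other sides are *foreign at $v$*. They have well-defined values on the features of the marked side.
- Every inner node $v$ has at least one *admissible* feature. A feature $f$ of the marked side is admissible if the children of $v$ correspond bijectively to the values that $f$ takes on the classes foreign at $v$, and the child for a value contains exactly those of these classes that have that value.

To *instantiate* a frame, choose an admissible feature at every inner node, and add an *exit* leaf wherever the child for one value is missing. An instantiation *serves* a side $S$ if the following hold.

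**(S1)** Every example of $S$ that reaches a node $v$ of the frame has its class in $C_v$.

**(S2)** Every example of $S$ that reaches a mixed leaf has the label of that leaf.

**(S3)** At every other leaf, including the exits, the set $R$ of arriving examples of $S$ satisfies $h(R)\le D-t$, where $t$ is the depth of the leaf.

An example whose class is foreign at $v$ moves to the unique child containing its class, whichever admissible feature is used. Hence whether an instantiation serves $S$ depends only on its features at nodes marked $S$.

A DT $T$ for $E$ of height at most $D$ defines a frame. Let $C_v$ consist of the classes of the examples reaching $v$, and mark each test with the side of its feature. Keep the root and those children of mixed tests that contain a class foreign at their parent. The features of $T$ give an instantiation that serves every side.

Now let $\Phi$ be a frame for the three sides of $p$, and merge two sides. Each old class determines a new class. The *projection* of $\Phi$ is obtained as follows. Replace classes and marks by their images. Working top-down, make every node that is no longer mixed an unlabelled leaf, and delete every child that has no class foreign at its parent, together with its subtree. For $u\in\{x,y,p\}$, let $\Phi_u$ be the projection to the partition $(V_u,V\setminus V_u)$.

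A class that is foreign after merging comes from classes that were foreign before, with the same values on the originally marked side. So admissible features remain admissible, and the projection is a frame. Moreover, the frames of a DT project to frames of the same DT.

At a node marked with the unmerged side, the converse also holds: a feature admissible in the projection is admissible in $\Phi$. Indeed, no child of this node is deleted, and each old foreign class lies in the unique child that contains its image.

▶ **Lemma 11.** *If $\Phi_x$ has an instantiation serving $V_x$ and $\Phi_y$ has one serving $V_y$, then $\Phi_p$ has one serving $V_p$.*

**Proof.** Instantiate $\Phi$ as follows. At nodes marked $V_x$ that are inner nodes of $\Phi_x$, use the given features. Do the same for $y$, and use arbitrary admissible features elsewhere. The induced instantiations of $\Phi_x$ and $\Phi_y$ still serve $V_x$ and $V_y$.

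Consider the leaf that an example of $V_x$ reaches in the instantiated $\Phi_x$.

- If it is mixed, it is a mixed leaf of $\Phi$.
- If it is an exit, its parent is marked $V_x$, so it is also an exit of $\Phi$.
- Otherwise, (S1) shows that all its classes belong to $V_x$. It is then not mixed in $\Phi$, and hence a leaf of $\Phi$.

So the instantiation of $\Phi$ serves $V_x$, and likewise $V_y$. Examples from both sides can share a leaf only if it is mixed, and then they have the same label. At every leaf of depth $t$, the arriving examples of $V_p$ therefore have a DT of height at most $D-t$. By induction towards the root, the same holds at every node.

The induced instantiation of $\Phi_p$ is a top part of this tree, so it satisfies (S3). It inherits (S1) and (S2). ◀

### 4.4 Proof of Theorem 9

If $\log n\le d^2$, take $a=O(\varepsilon^{-1}\log^2d)$ from Lemma 10. Otherwise take $a=d$. In both cases, $h(E)\le d$ implies that $E$ has an $a$-alternating DT $T$ of height at most $D=\lfloor(1+\varepsilon)d\rfloor$.

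We consider only frames in which the mark changes at most $a$ times on each path from the root. Projection preserves this condition. A node with two children passes strictly smaller sets of classes to both, so a frame has $O(1)$ leaves. It consists of $O(a)$ paths on which the mark and the set of classes are constant. Thus there are $(D+1)^{O(a)}$ frames for each partition. They can be enumerated in time $2^{O(\varepsilon^{-1}\log^3d)}n^{O(1)}$ in both cases.

We compute sets $\mathcal R(x)$ of frames for $(V_x,V\setminus V_x)$ bottom-up.

- If $x$ is a leaf, $\mathcal R(x)$ consists of the frames with an instantiation serving $V_x$. This is easy to check, because $V_x$ contains either no example, or one example and no feature.
- At an inner node $p$, enumerate the frames $\Phi$ for its three sides. Add $\Phi_p$ to $\mathcal R(p)$ whenever $\Phi_x\in\mathcal R(x)$ and $\Phi_y\in\mathcal R(y)$.

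By Lemma 11, every frame in $\mathcal R(p)$ has an instantiation serving $V_p$. The proof is constructive, so we can store one together with DTs witnessing (S3). These DTs have polynomial size once tests that do not split their examples are bypassed.

At the root of $B$, the only frame is a single unlabelled leaf, and its witness is a DT for $E$ of height at most $D$. If $T$ exists, induction shows that its frame belongs to $\mathcal R(x)$ for every $x$. So if the set at the root is empty, then $h(E)>d$. ◀

## 5 A Polynomial-Time Algorithm

Theorem 9 gives the error in Theorem 1(a) in polynomial time when $\log n\ge d^{1/3}$. The next theorem covers the remaining instances.

▶ **Theorem 12.** *Given an integer $d$ with $2\le d\le n$ and $\varepsilon\in[1/d,1]$, one can in polynomial time either find a DT for $E$ of height at most $(1+3\varepsilon)d+O(\varepsilon^{-1}\log n\log^5d)$ or conclude that $h(E)>d$.*

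### 5.1 Main Ideas

Our strategy descends through $B$. At each node it obtains a prediction $z$ and queries a list of features until the prediction fails. The failure reveals which child contains the example.

Each prediction receives a weight that estimates the work remaining there. The list for $z$ must distinguish $z$ early from every later prediction of high weight. The costs of successive lists then telescope. We first show that suitable lists exist and then compute them approximately.

### 5.2 Lists with Deadlines

Relative to a vector $z$, a feature $f$ *meets* a vector $z'$ if $z'(f)\ne z(f)$. A list of features meets $z'$ *by position $t$* if one of its first $\lfloor t\rfloor$ entries does.

Let $c\ge1$ be a constant bounding $|\partial_zX|$ for all regions $X$ of $B$ and all $z$. Put $b=\lceil16c/\varepsilon\rceil$ and $s=b+c+1$. Define
$$\rho(z)=\min\{h(E[z,Z]) : Z\subseteq F,\ |Z|\le s\}.$$

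▶ **Lemma 13.** *Suppose that $h(E)\le d$. There is a positive integer $\Delta_0=O(\varepsilon^{-1}+\log d)$ such that every $z\in\{0,1\}^F$ has a label $\lambda$ and a list that, relative to $z$, meets*

*(1) every vector $z'\ne z$ with $\rho(z')>0$ by position $(1+\varepsilon)(\rho(z)-\rho(z'))^++\Delta_0$, and*

*(2) every example whose label is not $\lambda$ by position $(1+\varepsilon)\rho(z)+\Delta_0$.*

**Proof.** Choose a non-empty set $Z$ attaining $\rho(z)$ and an optimal DT for $E[z,Z]$. Let $z$ pass the tests $f_1,\dots,f_q$ in this tree and reach a leaf labelled $\lambda$. Let $g_1,g_2,\dots$ list $Z$ followed by $f_1,\dots,f_q$.

For $j\ge0$, use Lemma 3 to partition $V$ into regions that each contain at most $b$ of the first $2^j$ features $g_i$. Let $S_j$ be the union of the sets $\partial_zX$ over these regions. Then $|S_j|\le\varepsilon2^j/4+6c$.

Insert $S_j$ immediately before the first $g_i$ with $\lceil\log i\rceil=j$, if there is one. In the resulting list, $g_i$ has position at most $(1+\varepsilon)i+O(\log(2i))$. Since $q\le\rho(z)\le d$ and $|Z|\le s$, this proves (2).

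For (1), put $t=\min\{q,(\rho(z)-\rho(z')+1)^+\}$. Let $i=|Z|+t$, $j=\lceil\log i\rceil$ and $G=\{g_1,\dots,g_i\}$. The subtree that $z$ reaches after $t$ tests is a leaf or has height less than $\rho(z')$. Hence
$$h(E[z,G])<\rho(z').\tag{2}$$
It suffices to show that a feature in $G\cup S_j$ meets $z'$.

Suppose not. Choose $f$ with $z'(f)\ne z(f)$, and let $X$ be the region of the $j$-th partition that contains $f$. The set
$$Z'=\{f\}\cup\partial_zX\cup(G\cap X)$$
has at most $s$ elements. Every $e\in E[z',Z']$ agrees with $z$ on $\partial_zX$ and differs from it at $f$. By Lemma 5, $e$ lies in $X$ and agrees with $z$ outside $X$. It also agrees with $z$ on $G\cap X$. Thus $E[z',Z']\subseteq E[z,G]$, which contradicts (2) and the definition of $\rho(z')$. ◀

To compute lists, we use the following result.

▶ **Proposition 14** ([1, Theorem 4.4]). *Consider a sequence of beads in $q$ colours, with at most $K\ge2$ beads of each colour. In polynomial time, one can cut it in $O(q\log K)$ places and distribute the pieces between two agents so that each receives half of the beads of each colour, rounded up or down.*

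▶ **Lemma 15.** *Suppose we are given a vector $z$, a family of vectors called demands, and a decomposition of width $O(1)$ of the incidence graph of the demands and features. Each demand $r$ has a deadline $\tau(r)\in[M]$, where $M\ge\max(2,1/\varepsilon)$. If some list meets every demand $r$ by position $\tau(r)$, then in time polynomial in the input size and $M$ we can find a list that meets every $r$ by position*
$$(1+\varepsilon)\tau(r)+O(\varepsilon^{-1}\log^5M).$$

**Proof.** A *schedule* is a map $\sigma:F\to[M]\cup\{\infty\}$ such that each demand $r$ is met by a feature $f$ with $\sigma(f)\le\tau(r)$. Its *load* at time $t$ is $\ell_t(\sigma)=|\{f:\sigma(f)\le t\}|$, and its *size* is $\ell_M(\sigma)$. By assumption, some schedule $\sigma^*$ has $\ell_t(\sigma^*)\le t$ for all $t$. It suffices to find a schedule with loads at most $(1+\varepsilon)t+O(\varepsilon^{-1}\log^5M)$ and sort its features by time.

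*Linear optimization.* For non-negative integers $y_t$, we can minimize $\sum_ty_t\ell_t(\sigma)$ over schedules of size at most $M$ by dynamic programming. At a node $x$, group the features in $V_x$ by the outside demands that they meet. Group the demands in $V_x$ by the outside features that meet them. There are $O(1)$ groups.

A state records the number of scheduled features, the earliest time in each feature group, and the earliest deadline in each demand group that is not yet satisfied within $V_x$. There are $M^{O(1)}$ states. An outside feature that satisfies the earliest open deadline of a group satisfies all of them. So the states of the children determine that of the parent. The objective is a sum over features, so we keep one cheapest partial schedule per state.

*A good average.* We follow Blackwell's approachability argument [3]. Let $R$ be the power of two with $M^3\le R<2M^3$, and let $u(\sigma)=(\ell_t(\sigma)-t)_{t\in[M]}$. Start with $y^0=0$. For $i=1,\dots,R$, choose a schedule $\sigma_i$ of size at most $M$ minimizing $\langle y^{i-1},u(\sigma_i)\rangle$, and set $y^i=(y^{i-1}+u(\sigma_i))^+$ coordinatewise.

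Comparison with $\sigma^*$ shows that the inner product is at most 0. Thus $\|y^i\|^2\le\|y^{i-1}\|^2+M^3$, and $\|y^R\|\le R$. Since $\sum_iu(\sigma_i)\le y^R$ coordinatewise, the average load of $\sigma_1,\dots,\sigma_R$ at time $t$ is at most $t+1$.

*Merging two schedules.* Let $\sigma,\sigma'$ have size $M^{O(1)}$, let $g(t)$ be their average load, and let $0<\eta\le1$. We construct a schedule whose load at every time $t$ is at most
$$(1+\eta)g(t)+O(\eta^{-1}\log^3M).\tag{3}$$
Divide $[M]$ into $O(\eta^{-1}\log M)$ time intervals, on each of which $g$ is zero or varies by a factor of at most $1+\eta$.

Let $S$ be the set of features scheduled by $\sigma$ or $\sigma'$. Halve the vertex set recursively with respect to $S$ until each region contains at most one element of $S$. This hierarchy has depth $O(\log M)$. Order its final regions from left to right. In this order, create one bead for each occurrence of a feature in one of the two schedules. The colour of the bead records the schedule and the time interval.

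Proposition 14 distributes the beads using $O(\eta^{-1}\log^2M)$ cuts. If a cut separates the two beads of one feature, shift it by one bead. The final regions then form $O(\eta^{-1}\log^2M)$ consecutive groups, each assigned to one agent. Each group is a disjoint union of $O(\log M)$ regions of the hierarchy. We obtain a partition into $O(\eta^{-1}\log^3M)$ regions $X$.

Use $\sigma$ on the first agent's regions and $\sigma'$ on the second agent's. In addition, assign time 1 to all features of the sets $\partial_zX$. By Lemma 5, a demand not met by these features is met only by features of its own region, so its deadline is satisfied. At the right end $t$ of each time interval, the load is at most $g(t)+O(\eta^{-1}\log^3M)$. Monotonicity gives (3) at all other times.

*Merging all schedules.* Merge $\sigma_1,\dots,\sigma_R$ in pairs for $\log R$ rounds, with $\eta=\varepsilon/(2\log R)$. By induction, all sizes remain $M^{O(1)}$. Since $(1+\eta)^{\log R}\le1+\varepsilon$, the final load at time $t$ is at most $(1+\varepsilon)(t+1)+O(\varepsilon^{-1}\log^5M)$. ◀

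### 5.3 Proof of the Main Result

**Proof of Theorem 12.** Fix a probe for the three sides of each inner node $p$ of $B$. A *state* is a pair $(p,z)$, where $z$ is the prediction produced by some example in $V_p$. There are $O(1)$ states per node.

*Width.* Add each state $(p,z)$ as a new row $z$ of the data matrix, and attach it to $B$ immediately above $p$. We claim that the width remains $O(1)$.

Consider the cut that separates $V_x$ and the states in the subtree of $x$ from the rest. If $p$ is in this subtree, then $z$ agrees outside $V_x$ with an example of $V_x$, by Lemma 4(1). Otherwise $V_x$ lies within one side of $p$. By Lemma 4(2), $z$ is then a linear combination, on $F\cap V_x$, of examples outside $V_x$. So the new rows do not increase the rank of this cut. Every other cut of the enlarged decomposition separates a single vertex or differs from such a cut by $O(1)$ vertices. This proves the claim, and Lemma 15 applies to any family of examples and states.

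*Weights and lists.* We assign weights to states bottom-up. For a state $(p,z)$, an integer $w\in\{0,\dots,d\}$ and a label $\lambda$, consider the following demands relative to $z$.

- Each state $(p',z')$ with $p'$ strictly below $p$, with $z'\ne z$, and with weight $w'>0$ has deadline $\lfloor(1+\varepsilon)(w-w')^+\rfloor+\Delta_0$.
- Each example whose label is not $\lambda$ has deadline $\lfloor(1+\varepsilon)w\rfloor+\Delta_0$.

Run the algorithm of Lemma 15 with $M=2d+\Delta_0=O(d)$, and check whether it returns a list with the stated guarantee. The weight of $(p,z)$ is the least $w$ for which this succeeds for some $\lambda$. We store that label and list.

If $h(E)\le d$, then every state $(p,z)$ receives a weight of at most $\rho(z)$. Indeed, by induction $w'\le\rho(z')$ for all states below it, so Lemma 13 shows that the deadlines for $w=\rho(z)$ can be satisfied. If some state receives no weight, we therefore report that $h(E)>d$.

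Otherwise there is $\Delta=O(\varepsilon^{-1}\log^5d)$ such that each stored list meets its state demands by position $(1+3\varepsilon)(w-w')^++\Delta$ and its example demands by position $(1+3\varepsilon)w+\Delta$. Truncate the list at the latter position.

*The strategy.* Maintain a node $p$ with $e\in V_p$, starting at the root. If $p$ is a leaf, then $e$ is known. Otherwise probe its sides, obtaining a state $(p,z)$.

If an earlier answer already disagrees with $z$, Lemma 4 identifies the child containing $e$, and we descend at once. If not, query the list of $(p,z)$ until an answer disagrees with $z$, and then descend. If the list ends without a disagreement, output the stored label. This is correct because the list meets every example with the other label.

*Height.* Suppose that lists are queried at states with predictions $z_1,\dots,z_q$ and weights $w_1,\dots,w_q$, using $t_1,\dots,t_q$ queries. Here $q\le H_B$. Put $W_i=\max_{j\ge i}w_j$ and $W_{q+1}=0$.

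For $j>i$, the vector $z_j$ agrees with all answers received in the $i$-th list. Hence $z_j\ne z_i$, and the first entry of that list meeting $z_j$ is entry $t_i$. If $W_{i+1}>0$, apply the guarantee for a later state of weight $W_{i+1}$. If $W_{i+1}=0$, use the length of the list. In both cases,
$$t_i\le(1+3\varepsilon)(w_i-W_{i+1})^++\Delta=(1+3\varepsilon)(W_i-W_{i+1})+\Delta.$$
The sum is at most $(1+3\varepsilon)d+H_B\Delta$, and the probes add $O(H_B)$ queries. Running the strategy on every example constructs the DT in polynomial time. ◀

**Proof of Theorem 1(a) and (b).** Try $d=2,3,\dots$ and stop at the first tree found. This happens for some $d\le h(E)\le n$. Below, $\varepsilon$ is rounded down to a multiple of $1/d$.

For (b), apply Theorem 9 with $\varepsilon=d^{\alpha-1}$.

For (a), take $\varepsilon=\min\{1,d^{-1/3}\log^3d\}$, which is $\Theta(d^{-1/3}\log^3d)$. If $\log n\ge d^{1/3}$, apply Theorem 9. Its running time is $2^{O(d^{1/3})}n^{O(1)}=n^{O(1)}$, and its error is at most $\varepsilon d$. Otherwise apply Theorem 12, whose error is
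$$3\varepsilon d+O(\varepsilon^{-1}d^{1/3}\log^5d)=O(d^{2/3}\log^3d).$$
Together with Section 3, this proves Theorem 1. ◀

## 6 Conclusion

On data of bounded rank-width, the size of a DT can be minimized exactly in polynomial time [2, 6]. For height, under the ETH and for every fixed bound $k\ge2$ on the rank-width, the best additive error in polynomial time is $d^{2/3\pm o(1)}$. Two questions remain.

- Can the factor $\log^3d$ be removed from the error in Theorem 1(a)?
- The degree of our polynomial depends on $k$. Can the same error be achieved in time $f(k)\,n^{c}$ for an absolute constant $c$?
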